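# The price of limited interaction in discounted multi-agent planning

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider $m$ identical vehicles that collect discounted rewards from spatially distributed objectives. The objectives are independent semi-Markov reward processes that advance only while served, and travel times satisfy the triangle inequality. One way to simplify planning is to let each agent share objectives with at most $\mathcal N$ others. We determine how much value is lost when this limit holds over the whole mission. If the agents start within $R$ discount horizons of each other, the worst-case ratio of the optimal value to the best value under the limit is

$$\Theta\left(\min\left\{1+R,\ \frac{\ln m}{\ln(\mathcal N+2)+\ln\ln m}\right\}\right)$$

for $m\ge3$ and $0\le\mathcal N<m$. The upper bound is achieved by plans that split the team into independent groups and fix each agent's sequence of objectives in advance. The lower bound holds for every policy, already for deterministic objectives on a line. Identical speeds are essential: one faster vehicle can raise the ratio to $\Omega(m/(\mathcal N+1))$. The results concern attainable value, not running time.

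**Keywords** Multi-agent planning · Semi-Markov decision processes · Interaction sets · Sequential deployment · Gittins index · Swarm robotics

## 1 Introduction

Objectives in survey and search missions often have diminishing returns. A vehicle that arrives early may do best by taking the most valuable part of many objectives and leaving the remainder to teammates. Each such handover couples the plans of two vehicles, and coupled plans are expensive to compute and coordinate.

The planner of Ma et al. (2020) controls this coupling with a parameter $\mathcal N$. Each agent selects a sequence of regions and claims objectives along it. It must avoid the claims of all agents outside an *interaction set* of size at most $\mathcal N$. In this paper we ask what the limit itself costs, however well the agents plan under it.

### 1.1 Literature review

Ma et al. (2020) show in simulation that interaction helps. Their $1-e^{-1}$ guarantee for sequential deployment assumes unlimited interaction and a common starting point. Its benchmark is the best set of trajectories, rather than the optimal policy for the environment. We are not aware of an earlier bound on the loss caused by their interaction limit. Three other lines of work are related.

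The first limits the information available to greedy agents maximizing a submodular function (Gharesifard and Smith 2018; Grimsman et al. 2019). When agents plan in isolated groups, the worst-case loss is proportional to the number of groups. We instead restrict who may work on the same objective, and obtain a much smaller loss. Wang et al. (2026) give additive bounds for splitting a locally interacting team into subteams.

The second concerns bandit processes. The index rule of Gittins (1979) is optimal for one server, but index rules fail under switching costs (Banks and Sundaram 1994). Le Ny et al. (2006) develop relaxations for vehicle teams. Closest to our upper bounds are Farias and Madan (2011) and Guha and Munagala (2013), who show for finite-horizon bandits that never returning to an arm loses a constant factor. The latter work allows several servers and a metric travel budget. In those models travel does not delay rewards. We show that when it does, forbidding handovers can lose an unbounded factor.

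The third concerns restricted schedules. Megow and Zondervan (2026) study the cost of forbidding job migration. Fixed assignments can lose a factor of order $\ln m/\ln\ln m$ in expected makespan, see Sagnol and Schmidt genannt Waldschmidt (2021). That loss comes from randomness, whereas ours occurs in deterministic environments.

We borrow several tools. Prevailing indices are due to Weber (1992). Splitting reward into a charge and a surplus follows Samuel-Cahn (1984) and Whittle (1988). Comparing arrival times with direct travel times follows Blum et al. (2007). Our price updates are those of Dobzinski et al. (2010), applied within the sequential deployment of Ma et al. (2020). The geometrically growing classes in our lower bound resemble those of Czumaj and Vöcking (2007).

### 1.2 Statement of contributions

For identical agents and independent objectives with one task per state, we determine the price of limited interaction up to absolute constants, jointly in $m$, $\mathcal N$ and $R$ (Theorem 7.2). In this model:

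- From a common start, fixed disjoint sequences of objectives obtain a constant fraction of the value of the optimal centralized feedback policy.
- From arbitrary starts, forbidding interaction loses a factor $\Theta(\ln m/\ln\ln m)$ in the worst case. Interaction sets of polylogarithmic size do not improve this order.
- From arbitrary starts, a constant-factor guarantee requires interaction sets of size $m^{\Omega(1)}$, and any fixed positive power of $m$ suffices.

The main technical step uses the fact that an agent can follow the path of a teammate. This lets us compare an arbitrary feedback policy with fixed trajectories, and then reroute those trajectories into small groups. Proposition 7.1 shows that the bounds fail when speeds differ. We do not optimize constants.

### 1.3 Organization

Section 2 reviews prevailing indices and Sect. 3 states the problem. Section 4 introduces the abstractions used by the algorithms of Sect. 5. Section 6 proves the upper bounds, Sect. 7 shows that they are tight, and Sect. 8 concludes.

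### 1.4 Notation

We write $x\vee y=\max\{x,y\}$ and $x^+=x\vee0$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants. Time is measured in *discount horizons*, so a reward at time $t$ is discounted by $e^{-t}$. With discount factor $\gamma$ per step, one horizon is $1/\ln(1/\gamma)$ steps.

## 2 Preliminaries on prevailing indices

An *objective* is a finite-state semi-Markov reward process. In state $s$ it offers one task, which pays $r(s)\ge0$ when started. The duration $\Delta$ and next state $s'$ are drawn from a joint law that depends on $s$. Durations take finitely many positive values. A completed objective is in an absorbing state with zero reward.

Let $s_0,s_1,\dots$ be the successive states and $\Delta_0,\Delta_1,\dots$ the durations. Let $\nu(s)\ge0$ be the Gittins index, whose definition is recalled in Appendix A. The *prevailing index* of task $n$ is $g_n=\min_{i\le n}\nu(s_i)$. For a *level* $\mu\ge0$, let $\theta(\mu)\in[0,\infty]$ be the total duration of the tasks with $g_n>\mu$. These tasks form an initial segment of the task sequence. Define

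$$h(\mu)=1-\mathbb E\,e^{-\theta(\mu)},\qquad H(\lambda)=\int_0^\infty h(\mu\vee\lambda)\,d\mu=\lambda h(\lambda)+\int_\lambda^\infty h(\mu)\,d\mu.$$

The function $h$ is a nonincreasing, right-continuous step function with bounded support. The next result is Weber's (1992) argument in our notation. Appendix A includes a proof.

**Lemma 2.1** *Let task $n$ start at time $t_n\in[0,\infty]$, chosen without anticipation, with $t_{n+1}\ge t_n+\Delta_n$. Let $I(\mu)$ be the set of times at which a task with $g_n>\mu$ is in progress. Then*

$$\mathbb E\sum_n e^{-t_n}r(s_n)\le\int_0^\infty\mathbb E\int_{I(\mu)}e^{-t}\,dt\,d\mu.\tag{2.1}$$

*Equality holds if $t_{n+1}=t_n+\Delta_n$ whenever $g_{n+1}=g_n$.*

## 3 Problem statement

An *environment* has a finite set of agents $\mathcal A$ and a finite set of objectives, each at a fixed location. Several objectives may share a location, like the regional objectives of Ma et al. (2020). Quantities belonging to objective $y$ carry the subscript $y$, and we identify each agent with its starting point. The following assumptions hold throughout, except in Sect. 7.3, where speeds differ.

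**Assumption 3.1** Objectives evolve independently and only while served. Each agent and each objective is involved in at most one task at a time, and tasks are not interrupted.

**Assumption 3.2** Agents have the same task capabilities and the same finite travel times $d\ge0$. These satisfy $d(x,x)=0$ and the triangle inequality, but need not be symmetric.

A *policy* tells each free agent to wait, travel, or start a task at its location, based on everything the team has observed. Its value is the expected total discounted reward. Let $V^*$ be the supremum of this value over all policies. We consider environments with $V^*>0$.

The *interaction set* $\mathcal I_\alpha$ consists of the other agents that, at any time in the mission, serve an objective that $\alpha$ also serves. Let $V_{\mathcal N}$ be the supremum over policies with $|\mathcal I_\alpha|\le\mathcal N$ for all $\alpha$, almost surely. The *spread* of the team is $\max_{\alpha,\beta\in\mathcal A}d(\alpha,\beta)$. Our goal is to determine the *price of limited interaction*

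$$\Pi(m,\mathcal N,R)=\sup V^*/V_{\mathcal N},$$

where the supremum is over environments with at most $m$ agents and spread at most $R$.

**Remark 3.1** (Scope of the limit) In Ma et al. (2020), an agent that interacts with $\beta$ also inherits the interaction set of $\beta$. Our plans respect this stronger rule, because they use groups of at most $\mathcal N+1$ agents on disjoint sets of objectives. Our lower bound does not need it. We do not cover schemes that reset the interaction count each time they replan. □

## 4 Abstractions

We introduce two deterministic quantities. The coverage bounds the value of a plan from below, and the surplus is used to bound $V^*$ from above.

### 4.1 Trajectories and coverage

A *trajectory* of agent $\beta$ is a possibly empty sequence of distinct objectives $y_1,\dots,y_k$ with thresholds $\lambda_1,\dots,\lambda_k\ge0$. The agent visits the objectives in order. It stays at $y_i$ until all tasks with prevailing index above $\lambda_i$ are complete, and starts the next such task whenever $y_i$ is free. Ties between agents are broken by label.

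Let $L_i=d(\beta,y_1)+\sum_{j<i}d(y_j,y_{j+1})$. The *arrival discounts* and the *profile* of the trajectory are

$$a_{\beta y_i}=e^{-L_i}\prod_{j<i}\bigl(1-h_{y_j}(\lambda_j)\bigr),\qquad v_\beta(y_i,\mu)=a_{\beta y_i}h_{y_i}(\mu\vee\lambda_i).\tag{4.1}$$

Both are zero at objectives not on the trajectory. A *plan* assigns a trajectory to each agent. Its *coverage* is

$$\Phi=\sum_y\int_0^\infty\max_\beta v_\beta(y,\mu)\,d\mu.$$

**Lemma 4.1** *The value of a plan is at least its coverage.*

*Proof* If $g_{n+1}=g_n$, the agent that performed task $n$ remains at the objective, so task $n+1$ starts immediately. Hence (2.1) holds with equality.

Once $\beta$ reaches $y_i$, that objective is served without interruption until $\beta$ leaves, which takes at most $\theta_{y_i}(\lambda_i)$. By induction, $\beta$ reaches $y_i$ no later than

$$A_i=L_i+\sum_{j<i}\theta_{y_j}(\lambda_j).$$

For every $x\le\theta_{y_i}(\lambda_i)$, the objective has therefore received at least $x$ units of service by time $A_i+x$. It follows that

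$$\int_{I_{y_i}(\mu)}e^{-t}dt\ge e^{-A_i}\bigl(1-e^{-\theta_{y_i}(\mu\vee\lambda_i)}\bigr).$$

By independence, the right side has expectation $v_\beta(y_i,\mu)$. Maximize over $\beta$, integrate over $\mu$, and sum over objectives. □

### 4.2 Tracks and surplus

A *track* of agent $\alpha$ is a sequence of distinct objectives with finite times $T_y$ such that $T_y\ge d(\alpha,y)$, and $T_z\ge T_y+d(y,z)$ whenever $y$ precedes $z$. A *track system* consists of pairwise disjoint tracks, at most one per agent.

Fix *budgets* $u_\beta>0$ with sum $U$. We think of $u_\beta e^{d(\beta,y)}$ as the rate that $\beta$ charges for work at $y$. For $y$ on a track and an integer $\ell\ge0$, let

$$\Lambda_y(\ell)=\min\bigl\{u_\beta e^{d(\beta,y)}: d(\beta,y)\le T_y+\ell\bigr\},\qquad b_y(\ell)=\tfrac12e^{-T_y-\ell}.$$

Thus $\Lambda_y(\ell)$ is the lowest rate among the agents that can reach $y$ by time $T_y+\ell$.

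Given $K\ge1$, the *lag* $\ell_y(\mu)$ is the least $\ell$ with $K\Lambda_y(\ell)\le\mu$. If there is none, the lag is $\infty$, and we put $b_y(\infty)=0$. The *surplus* of the track system is

$$S_K=\sum_y\int_0^\infty b_y(\ell_y(\mu))\,h_y(\mu)\,d\mu,$$

where $y$ ranges over the objectives on its tracks. We will use the implication

$$\mu\ge Ku_\beta e^{d(\beta,y)}\quad\Longrightarrow\quad e^{-(T_y\vee d(\beta,y))}\le6\,b_y(\ell_y(\mu)).\tag{4.2}$$

It holds because the hypothesis gives $\ell_y(\mu)\le\lceil(d(\beta,y)-T_y)^+\rceil$, and $2e<6$.

**Lemma 4.2** *For all budgets and all $K\ge1$, we have $V^*\le KU+6\sup S_K$, where the supremum is over track systems.*

*Proof* Fix a policy, and sample the states and durations of every objective in advance. Let $T_y$ be the time at which the first task of $y$ starts. The objectives first served by $\alpha$ form a track of $\alpha$, so we obtain a random track system. Since the policy does not anticipate, $T_y$ is independent of the sample of $y$.

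Apply (2.1) to every objective. When $\beta$ is serving $y$, call a level $\mu$ *low* if $\mu<Ku_\beta e^{d(\beta,y)}$, and *high* otherwise.

Suppose $\beta$ serves $y$ at time $t$ and has so far spent a total time $x$ on tasks. The triangle inequality gives $t\ge d(\beta,y)+x$. Low levels thus contribute at a rate of at most $Ku_\beta e^{-x}$. Their total contribution is at most $KU$.

Now fix $y$ and $\mu$. The set $I_y(\mu)$ has length at most $\theta_y(\mu)$. By (4.2), each of its times at which $\mu$ is high satisfies $e^{-t}\le6b_y(\ell_y(\mu))$. These times contribute at most

$$6b_y(\ell_y(\mu))\bigl(1-e^{-\theta_y(\mu)}\bigr).$$

The factor $b_y(\ell_y(\mu))$, taken to be zero if $y$ is never served, is a function of $T_y$ alone. By independence, high levels contribute at most $6\,\mathbb ES_K$ in total. □

## 5 Deployment with limited interaction

### 5.1 Sequential deployment

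Agents plan one at a time against *prices* that record what earlier agents have secured. The *gain* of a trajectory of $\beta$ is $\sum_iG_{y_i}(a_{\beta y_i},\lambda_i)$, where $G$ depends on the mode.

In the *shared mode*, the price of $y$ is a function $p_y(\mu)$. The gain function and total price are

$$G_y(a,\lambda)=\int_0^\infty\bigl(ah_y(\mu\vee\lambda)-p_y(\mu)\bigr)^+d\mu,\qquad P=\sum_y\int_0^\infty p_y(\mu)\,d\mu.$$

Choosing a trajectory raises $p_y$ to $p_y\vee v_\beta(y,\cdot)$. Starting from zero, prices remain nonincreasing, right-continuous step functions.

In the *exclusive mode*, the price is a number $p_y$, and

$$G_y(a,\lambda)=\bigl(aH_y(\lambda)-p_y\bigr)^+,\qquad P=\sum_yp_y.$$

Choosing a trajectory raises $p_{y_i}$ to $p_{y_i}\vee a_{\beta y_i}H_{y_i}(\lambda_i)$.

**Algorithm 1: Sequential deployment**

1. Set all prices to zero.
2. For each agent $\beta$ in turn, choose a trajectory of maximum gain, call this gain $w_\beta$, and raise the prices.
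3. In the exclusive mode, keep each listed objective in only one trajectory, chosen among those that attain its price.

There are finitely many profiles, so the maximum in step 2 exists. Finding it includes the NP-hard discounted-reward traveling salesperson problem (Blum et al. 2007), and we make no claim about running time.

**Lemma 5.1** *In both modes, the final prices satisfy $P=\sum_\beta w_\beta$, and at these prices no trajectory of $\beta$ has gain above $w_\beta$. The returned plan has coverage at least $P$, with equality in the shared mode.*

*Proof* Agent $\beta$ increases $P$ by $w_\beta$, and gains can only fall as prices rise. In the shared mode, $p_y=\max_\beta v_\beta(y,\cdot)$. In the exclusive mode, (4.1) and the triangle inequality show that deleting objectives does not decrease the remaining arrival discounts. □

### 5.2 Grouped deployment

The exclusive mode uses no interaction, while the shared mode may use any amount. To interpolate, we select comparable agents from a shared plan and form tracks along their trajectories.

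Let $\Phi$ be the coverage returned by the shared mode. Credit each pair $(y,\mu)$ to the first agent that maximizes $v_\beta(y,\mu)$. Let $c_{\beta y}$ be the integral of $v_\beta(y,\cdot)$ over the levels credited to $\beta$, and let $c_\beta=\sum_yc_{\beta y}$.

Given $B\ge2$, choose $c>0$ so that the *band* $\mathcal B=\{\beta:c\le c_\beta<Bc\}$ has the largest total credit $\Phi_{\mathcal B}$. Agents with credit below $\Phi/(2m)$ hold at most half of $\Phi$, and the others lie in at most $1+\log_B(2m)$ bands. Hence

$$\Phi\le2\bigl(1+\log_B(2m)\bigr)\Phi_{\mathcal B}.\tag{5.1}$$

For an objective $y$ on a track, its *retained credit* $\bar c_y$ is the sum of $c_{\beta y}$ over the agents $\beta\in\mathcal B$ with $a_{\beta y}\le e^{-T_y}$. Call a track *long* if it has at least two objectives.

**Lemma 5.2** *The team $\mathcal B$ has a track system with total retained credit at least $\Phi_{\mathcal B}/4$, in which every long track has retained credit at most $4Bc$.*

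*Proof* Let $C_y=\sum_{\beta\in\mathcal B}c_{\beta y}$. Independently for each $y$ with $C_y>0$, choose an owner $\alpha\in\mathcal B$ with probability $c_{\alpha y}/C_y$, and set $T_y=-\ln a_{\alpha y}$. By (4.1), the objectives owned by $\alpha$ form a track in the order of its trajectory. By symmetry,

$$\mathbb E\bar c_y=\frac1{C_y}\sum_{\alpha,\beta\in\mathcal B}c_{\alpha y}c_{\beta y}\mathbf 1\{a_{\beta y}\le a_{\alpha y}\}\ge\frac{C_y}2.$$

Keep $y$ if the *other* objectives $z$ with the same owner satisfy $\sum_zC_z\le2Bc$. Given that $\alpha$ owns $y$, this sum has mean at most $c_\alpha<Bc$. Thus $y$ is kept with conditional probability at least $1/2$. Since the owner determines $\bar c_y$, some outcome keeps retained credit at least $\Phi_{\mathcal B}/4$.

If distinct objectives $y$ and $z$ are kept on one track, the test for $z$ gives $C_y\le2Bc$. The test for $y$ bounds the rest of the track by $2Bc$. □

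**Algorithm 2: Grouped deployment**

1. Run the shared mode. Select $\mathcal B$ and a track system as in Lemma 5.2.
2. Form a first plan by sending each agent whose track has exactly one objective to that objective, with threshold zero.
3. Form a second plan by running the shared mode on $\mathcal B$ from zero prices, with two restrictions:
   - A trajectory must be a subsequence of one long track that at most $\mathcal N$ earlier agents have chosen.
   - An agent with no such trajectory of gain at least $\eta=c/1200$ stays idle and has $w_\beta=0$.
4. Return the plan with larger coverage.

Both plans consist of groups of at most $\mathcal N+1$ agents working on disjoint sets of objectives.

## 6 Performance analysis

We first bound the gain that can remain along a track once no agent can improve. We then apply this bound to each form of deployment.

### 6.1 Following a track

Given prices and budgets, call a track *stable* if no agent $\beta$ has a trajectory along a subsequence of it with gain above $u_\beta$. The next result bounds the remaining gain by the budget of the track's owner, even though other agents would collect that gain.

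**Lemma 6.1** *Consider prices of either mode, a stable track of $\alpha$, and an integer $\ell\ge0$. Write $b_y=b_y(\ell)$. Let $Y$ be a set of objectives on the track, with thresholds satisfying*

$$\lambda_y\ge32\Lambda_y(\ell),\qquad G_y(b_y,\lambda_y)\ge\tfrac14b_y\lambda_yh_y(\lambda_y).\tag{6.1}$$

*Then $\sum_{y\in Y}G_y(b_y,\lambda_y)\le2e^{-\ell}u_\alpha$.*

*Proof* Let $\phi_y=2b_y\Lambda_y(\ell)$. Since $d(\alpha,y)\le T_y$, we have $0<\phi_y\le e^{-\ell}u_\alpha$. Partition $Y$ into the classes

$$Y_j=\bigl\{y\in Y:2^{-j-1}e^{-\ell}u_\alpha<\phi_y\le2^{-j}e^{-\ell}u_\alpha\bigr\},\qquad j\ge0.$$

Let $x$ be the first objective of a nonempty class $Y_j$. It suffices to show that $\sum_{y\in Y_j}G_y(b_y,\lambda_y)\le\phi_x$.

Let $\beta$ attain the minimum defining $\Lambda_x(\ell)$, and put $\kappa=e^{T_x+\ell-d(\beta,x)}$. Then $\kappa\ge1$ and $u_\beta=\kappa\phi_x$. Let $Y'$ consist of those $y\in Y_j$ whose predecessors $z$ in $Y_j$ satisfy $\sum_zh_z(\lambda_z)\le1/2$. This is an initial segment of $Y_j$.

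Send $\beta$ along $Y'$ with the given thresholds. Its travel time up to $y$ is at most $d(\beta,x)+T_y-T_x$, and the product in (4.1) is at least $1/2$. Hence $a_{\beta y}\ge\kappa b_y$. In both modes, $G_y$ is nondecreasing in its first argument and $G_y(\kappa a,\lambda)\ge\kappa G_y(a,\lambda)$. Stability therefore gives

$$\sum_{y\in Y'}G_y(b_y,\lambda_y)\le u_\beta/\kappa=\phi_x.\tag{6.2}$$

On the other hand, (6.1) gives

$$G_y(b_y,\lambda_y)\ge4\phi_yh_y(\lambda_y)\ge2\phi_xh_y(\lambda_y).$$

Together with (6.2), this yields $\sum_{y\in Y'}h_y(\lambda_y)\le1/2$. If $Y_j$ had a further objective, the first one would then belong to $Y'$ by definition. Thus $Y'=Y_j$, and (6.2) is the required bound. □

### 6.2 Unlimited interaction

**Lemma 6.2** *For shared-mode prices, every system of stable tracks satisfies $S_{32}\le4P+7U$.*

*Proof* The pairs $(y,\mu)$ with $b_y(\ell_y(\mu))h_y(\mu)\le2p_y(\mu/2)$ contribute at most $4P$. For the remaining pairs, fix $\ell$, write $b_y=b_y(\ell)$, and let

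$$M_y=\{\mu:\ell_y(\mu)=\ell,\ b_yh_y(\mu)>2p_y(\mu/2)\}.$$

The functions involved are right-continuous step functions. Hence a nonempty $M_y$ has a least element $\lambda_y$, and $\lambda_y\ge32\Lambda_y(\ell)$.

Since $p_y$ is nonincreasing, the integrand defining $G_y(b_y,\lambda_y)$ is at least $b_yh_y(\lambda_y)/2$ on $[\lambda_y/2,\lambda_y]$. This proves (6.1). The same integrand is at least $b_yh_y(\mu)/2$ on $M_y$. Applying Lemma 6.1 to each track,

$$\sum_y\int_{M_y}b_yh_y(\mu)\,d\mu\le2\sum_{y:M_y\ne\emptyset}G_y(b_y,\lambda_y)\le4e^{-\ell}U.$$

Sum over $\ell$ and use $4e/(e-1)<7$. □

The following result shows that fixing the sequences in advance costs only a constant factor when interaction is unlimited.

**Theorem 6.1** *Under Assumptions 3.1–3.2, the coverage returned by the shared mode satisfies $V^*\le98\Phi$.*

*Proof* Take $u_\beta=w_\beta+\varepsilon$ with $\varepsilon>0$. By Lemma 5.1, every track is stable at the final prices. Lemmas 4.2 and 6.2 give $V^*\le74U+24P$. As $\varepsilon\to0$, we have $U\to P=\Phi$. □

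### 6.3 No interaction

In the exclusive mode, one price must account for all levels of an objective. The loss depends on how many times that price is used.

**Theorem 6.2** *Under Assumptions 3.1–3.2, consider at most $m$ agents with spread at most $R$. For every $B>1$, the value $V$ of the plan returned by the exclusive mode satisfies*

$$V^*/V\le\min\bigl\{172+12R,\ \ 96+64B+12\log_B(m+1)\bigr\}.$$

*Proof* Since $V^*>0$, some $H_y(0)$ is positive, so $P>0$. Take $u_\beta=w_\beta+P/m$. Then every track is stable, $U\le2P$, and $u_{\max}/u_{\min}\le m+1$.

Fix a track system and $B\ge1$, and let $K=32B$. For each $y$, select lags $0=\ell_0<\ell_1<\cdots$, where $\ell_{i+1}$ is the least $\ell>\ell_i$ with $B\Lambda_y(\ell)<\Lambda_y(\ell_i)$, if one exists. Let $L$ be the largest number of lags selected for one objective. We bound $L$ in two ways.

If $y$ is on the track of $\alpha$, every agent has $d(\beta,y)\le d(\beta,\alpha)+d(\alpha,y)\le R+T_y$. Thus $\Lambda_y(\ell)$ is constant for $\ell\ge R$, and $L\le2+R$.

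Next, let $D=\min_\beta d(\beta,y)$, so that $D\le T_y$. Every $\Lambda_y(\ell)$ lies between $u_{\min}e^D$ and $u_{\max}e^D$. Hence $L\le1+\log_B(m+1)$ when $B>1$.

Suppose that $\mu$ has finite lag $\ell$, and let $\ell_i$ be the last selected lag not exceeding $\ell$. Then $\mu\ge32B\Lambda_y(\ell)\ge32\Lambda_y(\ell_i)$ and $b_y(\ell)\le b_y(\ell_i)$. Therefore

$$S_K\le\sum_y\sum_ib_y(\ell_i)\,H_y\bigl(32\Lambda_y(\ell_i)\bigr).$$

The terms that are at most $2p_y$ contribute at most $2LP$. Any other term $bH_y(\lambda)$ satisfies

$$G_y(b,\lambda)\ge\tfrac12bH_y(\lambda)\ge\tfrac12b\lambda h_y(\lambda),$$

so (6.1) holds. By Lemma 6.1, the terms of this kind with lag $\ell$ sum to at most $4e^{-\ell}U$. Hence $S_K\le2LP+7U$.

With $L$ replaced by either of its bounds, Lemma 4.2 gives

$$V^*\le(64B+84+12L)P.$$

Lemmas 4.1 and 5.1 give $V\ge P$. The first bound in the statement follows with $B=1$, and the second with $B>1$. □

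### 6.4 Bounded groups

**Theorem 6.3** *Under Assumptions 3.1–3.2, consider at most $m$ agents, and let $B\ge2$ and $\mathcal N+1\ge4800B$. The value $V$ of the plan returned by Algorithm 2 satisfies*

$$V^*/V=O\bigl(1+\log_B(2m)\bigr).$$

*Proof* Let $\Psi_1$ and $\Psi_2$ be the coverages of the two plans. We bound the retained credit on three kinds of tracks.

*Case 1: tracks with one objective.* Each profile counted in $\bar c_y$ is at most $e^{-T_y}h_y(\mu)$, and each level is credited once. Hence $\bar c_y\le e^{-d(\alpha,y)}H_y(0)$, where $\alpha$ is the owner. These tracks retain at most $\Psi_1$ in total.

*Case 2: long tracks chosen by $\mathcal N+1$ agents.* The second plan has coverage at least $(\mathcal N+1)\eta\ge4Bc$ on each such track. By Lemma 5.2, these tracks retain at most $\Psi_2$ in total.

*Case 3: the other long tracks.* These were available to every agent in step 3. Consider the team $\mathcal B$ with the final prices of that step and budgets $u_\beta=w_\beta+\eta$. The tracks are stable, and

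$$P=\Psi_2,\qquad U=\Psi_2+\eta|\mathcal B|\le\Psi_2+\Phi_{\mathcal B}/1200.$$

Let $(y_i,\lambda_i)$ be the trajectory of $\beta$ in the shared plan of step 1. By (4.1), its credit at levels $\mu<32u_\beta e^{d(\beta,y_i)}$ is at most

$$32u_\beta\sum_ih_{y_i}(\lambda_i)\prod_{j<i}\bigl(1-h_{y_j}(\lambda_j)\bigr)\le32u_\beta.$$

Every other retained level has $\mu\ge32u_\beta e^{d(\beta,y)}$ and $a_{\beta y}\le e^{-(T_y\vee d(\beta,y))}$. By (4.2), its profile value is at most $6b_y(\ell_y(\mu))h_y(\mu)$. By Lemma 6.2, these tracks retain at most

$$32U+6S_{32}\le74U+24\Psi_2\le98\Psi_2+\Phi_{\mathcal B}/16.$$

Adding the three cases gives $\Phi_{\mathcal B}/4\le\Psi_1+99\Psi_2+\Phi_{\mathcal B}/16$. By Lemma 4.1, $V\ge3\Phi_{\mathcal B}/1600$. Combining this with (5.1) and Theorem 6.1 completes the proof. □

## 7 Worst-case environments

### 7.1 A deterministic environment on a line

In the following environment, each wave of agents is later and much larger than the previous one. A good policy hands the objectives of each agent over to many agents of the next wave.

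**Theorem 7.1** *Let $J\ge1$ and $Q\ge8(\mathcal N+1)J$ be integers. There is a deterministic environment on a line, satisfying Assumptions 3.1–3.2, with at most $Q^J$ agents, spread $J-1$, and $V^*/V_{\mathcal N}\ge J/4$.*

*Proof* Place $n=Q^{J-1}$ identical objectives at the origin. Each has $J$ paying tasks, numbered $i=0,\dots,J-1$. Task $i$ lasts $Q^i/n\le1$ and pays $e^i/n$, so its reward per unit time is $(e/Q)^i$. For $j=0,\dots,J-1$, place $Q^j$ agents of *type* $j$ at position $j$. All agents move at unit speed.

The agents of type $j$ can divide the objectives evenly and perform task $j$ of all of them during $[j,j+1]$. Since rewards are paid when tasks start,

$$V^*\ge\sum_{j<J}Q^j(e/Q)^j\int_j^{j+1}e^{-t}dt=(1-e^{-1})J.$$

Now consider any execution with interaction sets of size at most $\mathcal N$. For each served objective $y$, let $\alpha(y)$ be an agent of lowest type that serves it, and let $j(y)$ be that type. No task of $y$ starts before time $j(y)$. The tasks with $i\le j(y)$ therefore yield, over all objectives, at most

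$$\sum_y\frac1n\sum_{i\le j(y)}e^{i-j(y)}\le\frac e{e-1}.$$

Fix an agent $\alpha$ of type $j$, and consider the tasks $i>j$ of the objectives with $\alpha(y)=\alpha$. At most $\mathcal N+1$ agents perform them. These tasks start no earlier than time $j$, last at most one unit, and pay at most $(e/Q)^{j+1}$ per unit time. Each performer thus earns from them at most

$$e\,(e/Q)^{j+1}\int_j^\infty e^{-t}dt=e^2Q^{-j-1}.$$

Summing over all $\alpha$ gives at most $e^2(\mathcal N+1)J/Q\le e^2/8$. Hence $V_{\mathcal N}<2.51$, and $(1-e^{-1})/2.51>1/4$. □

### 7.2 The price of limited interaction

We can now state and prove the main result.

**Theorem 7.2** *Under Assumptions 3.1–3.2, for all $m\ge3$, $0\le\mathcal N\le m-1$ and $R\ge0$,*

$$\Pi(m,\mathcal N,R)=\Theta\left(\min\left\{1+R,\ \frac{\ln m}{\ln(\mathcal N+2)+\ln\ln m}\right\}\right).$$

*The upper bound is achieved by plans in which groups of at most $\mathcal N+1$ agents serve disjoint sets of objectives, and each agent follows a fixed sequence without repetitions.*

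*Proof* Theorem 6.2 gives the bound $O(1+R)$. With $B=\sqrt{\ln m}$, it also gives $O(\ln m/\ln\ln m)$.

We next obtain $O(\ln m/\ln(\mathcal N+2))$. If $\mathcal N+1<10^8$, this follows from Theorem 6.2 with $B=2$. Otherwise it follows from Theorem 6.3 with $B=\sqrt{\mathcal N+1}$. Since $\min\{1/x,1/y\}\le2/(x+y)$ for $x,y>0$, the best of these plans meets the upper bound.

For the lower bound, take

$$Q=8(\mathcal N+1)\lceil\ln m\rceil,\qquad J=\min\bigl\{1+\lfloor R\rfloor,\ \lfloor\ln m/\ln Q\rfloor\bigr\}.$$

If $J\ge1$, then $J\le\ln m$, $Q^J\le m$ and $J-1\le R$, so Theorem 7.1 applies. In every case,

$$\Pi\ge\max\{1,J/4\}\ge(J+1)/5\ge\tfrac15\min\{1+R,\ \ln m/\ln Q\}.$$

Finally, $\ln Q=O(\ln(\mathcal N+2)+\ln\ln m)$. □

### 7.3 Effect of heterogeneous speeds

Ma et al. (2020, Remark 4.1) also allow agents with different capabilities. Lemma 6.1 needs each agent to be able to follow another's track. The next result shows that the logarithmic bound fails without this property, even from a common start.

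**Proposition 7.1** *Let $m\ge3$, and allow one agent to travel faster than the others. There is an environment with $m$ agents and a common start, satisfying the remaining assumptions, in which $V^*/V_{\mathcal N}\ge(m-1)/(24\mathcal N+36)$ for every $\mathcal N$.*

*Proof* Let $k=m-1$ and $\delta=1/(2k^2)$. Place $k^2$ objectives at distinct locations other than the start. Travel between distinct locations takes time $\delta$ for the fast agent and time $1$ for the $k$ slow agents. The first task of each objective lasts $\delta$ and pays nothing. With probability $1/k$ it reveals a second task, of duration $1$ and reward $1$. There are no other rewards.

The fast agent can complete all first tasks by time $1$. Assign $k$ objectives to each slow agent. With probability at least $1-e^{-1}$, one of them has a paying task, which that agent can start at time $2$. Hence $V^*\ge e^{-2}(1-e^{-1})k>k/12$.

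Under the interaction limit, the objectives first served by the fast agent pay at most $\mathcal N+1$ agents. Each of these earns at most $\sum_{i\ge0}e^{-i}<2$. The $i$th objective first served by a given slow agent is reached no earlier than time $i$, and so yields at most $e^{-i}/k$ in expectation. Over all slow agents, such objectives yield less than $1$. Thus $V_{\mathcal N}\le2\mathcal N+3$. □

## 8 Conclusions

We have determined, up to constants, the worst-case cost of bounding interaction sets for identical agents and independent objectives. A team launched from one point loses only a constant factor by fixing disjoint trajectories. A widely dispersed team needs interaction sets of polynomial size for the same guarantee. Randomness and general travel times do not raise the worst-case order above that of a deterministic environment on a line.

Our constants are large, especially in Theorem 6.3, so the results describe scaling and do not prescribe $\mathcal N$ for a given fleet. They also do not cover objectives that are coupled or that offer several tasks in one state. Sharper constants, these extensions, and efficient versions of the deployment algorithms are left for future work.

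## A Proof of Lemma 2.1

Let $W(s,\lambda)$ be the optimal value of serving one objective from state $s$, when service is charged at rate $\lambda$ and one may stop before any task. The optimality equation is $W=C^+$, where

$$C(s,\lambda)=r(s)+\mathbb E_s\bigl[-\lambda(1-e^{-\Delta})+e^{-\Delta}W(s',\lambda)\bigr].$$

The function $C(s,\cdot)$ is continuous, strictly decreasing, nonnegative at zero, and eventually negative. Its unique zero is the Gittins index $\nu(s)$. Thus $W=C$ for $\lambda\le\nu(s)$, and $W=0$ for $\lambda\ge\nu(s)$.

Put $Z_n=W(s_n,g_n)$, so that $Z_0=0$. If $g_{n+1}<g_n$, then $g_{n+1}=\nu(s_{n+1})$, and both $Z_{n+1}$ and $W(s_{n+1},g_n)$ vanish. Hence $W(s_{n+1},g_n)=Z_{n+1}$ in all cases. Since $g_n\le\nu(s_n)$, conditioning on the history at $t_n$ gives

$$\mathbb E\,e^{-t_n}Z_n=\mathbb E\,e^{-t_n}\bigl(r(s_n)-g_n(1-e^{-\Delta_n})\bigr)+\mathbb E\,e^{-t_n-\Delta_n}Z_{n+1}.$$

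Durations are bounded away from zero and $Z_n$ is bounded, so we may sum over $n$:

$$\mathbb E\sum_ne^{-t_n}\bigl(r(s_n)-g_n(1-e^{-\Delta_n})\bigr)=\mathbb E\sum_n\bigl(e^{-t_{n+1}}-e^{-t_n-\Delta_n}\bigr)Z_{n+1}\le0.$$

Under the stated condition for equality, every term on the right vanishes. Finally,

$$\sum_ng_ne^{-t_n}(1-e^{-\Delta_n})=\int_0^\infty\int_{I(\mu)}e^{-t}\,dt\,d\mu.\qquad\square$$
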